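# ON THE BACKWARD STABILITY OF PROJECTION METHODS UNDER PERTURBATIONS OF THE CONSTRAINT SET

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we ask whether projections onto Hausdorff perturbations of a convex set $\Omega$ in the unit ball of a Hilbert space can be corrected, as they arrive, into exact projections onto a single convex set close to $\Omega$. Such a correction stabilizes all deterministic projection methods at once. If the correction sees only the projections at the requested points, the answer is negative in dimension at least five. One perturbation of size $\sigma$, followed by $O(\log(1/\sigma))$ exact projections, forces a backward error larger than an absolute constant. If the correction may compute $k$ perturbed projections per step at points of its choice, then backward error $3\sigma+3/\sqrt k$ is attainable for $\sigma\le1/3$, in every dimension and for any number of steps. For nonexpansive and inverse-strongly monotone mappings in infinite dimension, corrections without further evaluations have worst-case backward error at least of order $\log^{-2}(1/\sigma)$.

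*2020 Mathematics Subject Classification:* 47H09, 47J20, 47J25, 65K15.
*Keywords:* metric projection, Hausdorff distance, backward stability, nonexpansive mapping, variational inequality.

## 1. Introduction and Preliminaries

Throughout, $H$ is a real Hilbert space, $B$ is its closed unit ball and $d_H$ is the Hausdorff distance. Closed convex sets are assumed nonempty. The metric projection $P_\Omega$ onto such a set is determined by

$$z=P_\Omega x\iff z\in\Omega\ \text{ and }\ \langle x-z,y-z\rangle\le0\ \text{ for all }y\in\Omega. \tag{1.1}$$

For $T:H\to H$, we write $VI(\Omega,T)$ for the set of $x\in\Omega$ such that $\langle y-x,Tx\rangle\ge0$ for all $y\in\Omega$. The mapping $T$ is $\alpha$-inverse-strongly monotone if

$$\langle x-y,Tx-Ty\rangle\ge\alpha\|Tx-Ty\|^2$$

for all $x,y$. Equivalently, $I-2\alpha T$ is nonexpansive.

Xu and Wang [12] studied the iteration

$$x_{n+1}=\alpha_nu+\beta_nx_n+\gamma_nS_{n+1}P_{\Omega_{n+1}}(x_n-\lambda_nTx_n),$$

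in which $\Omega$ and a nonexpansive mapping $S$ are known only through approximations $\Omega_n$ and $S_n$, with errors that vanish faster than $\alpha_n$. Other schemes with perturbed data are treated in [2, 4, 7]. Each of these results needs an analysis of the particular scheme.

Backward stability in the sense of Wilkinson [11] would remove this need. Suppose that the perturbed projections can be corrected so that they all become exact projections onto one set $\widetilde\Omega$ near $\Omega$. Then any method performs an exact run on $\widetilde\Omega$, and its convergence theorem applies unchanged. The correction has to be made on line, since each request depends on the earlier answers.

The closest earlier work is that of Kerger, Molinaro, Jiang and Basu [6], who introduced such black-box corrections in convex optimization. Using no further evaluations, they turn $N$ inexact values and subgradients of a Lipschitz convex function, of accuracy $\eta$, into exact data of a convex function at distance at most $2\eta N$. They also treat smooth functions and separation oracles with perturbed normals.

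We show that metric projections behave differently.

- Without further projections, and in dimension at least five, no correction is stable (Theorem 2.1). In particular, there is no bound of the form $CN^q\sigma^\theta$ with $\theta>0$.
- With a number of projections per step that depends only on $\sigma$, the backward error can be kept below $4\sigma$ for an infinite run (Theorem 2.2 and Corollary 2.4).
- For the mappings $S$ and $T$ in infinite dimension, no correction without further evaluations has a backward error that is Hölder in $\sigma$ uniformly in the number of steps (Theorem 2.3).

The proof of Theorem 2.1 builds the set while the correction is running, as with the resisting oracles of Nemirovsky and Yudin [9]. The averaging step in Theorem 2.2 is Blackwell's approachability argument [3].

We shall use three lemmas.

**Lemma 1.1.** (see [1, 8]) *For closed convex sets $C,C'$ and $x\in H$,*

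$$\|P_Cx-P_{C'}x\|^2\le d_H(C,C')\,\big(d(x,C)+d(x,C')\big).$$

*Proof.* Put $p=P_Cx$, $p'=P_{C'}x$ and $h=d_H(C,C')$. By (1.1), $\langle x-p,p'-p\rangle\le h\|x-p\|$ and $\langle x-p',p-p'\rangle\le h\|x-p'\|$. Add these inequalities. □

**Lemma 1.2.** *Let $\Omega\subset B$ and $\Omega'$ be closed convex sets with $d_H(\Omega,\Omega')\le\sigma$, where $\sigma>0$. Let $\|v\|=1$ and $p=P_{\Omega'}((1+1/\sigma)v)$. Then $\langle v,y-p\rangle\le2\sigma$ for all $y\in\Omega$.*

*Proof.* Put $r=1+1/\sigma$. Since $r-\langle v,y\rangle\ge1/\sigma$, we have

$$r-\langle v,p\rangle\le\|rv-p\|\le\|rv-y\|+\sigma\le\sqrt{(r-\langle v,y\rangle)^2+1}+\sigma\le r-\langle v,y\rangle+\tfrac32\sigma.\qquad□$$

**Lemma 1.3.** (Kirszbraun's theorem, see [10]) *A nonexpansive mapping from a subset of a Hilbert space into a Hilbert space has a nonexpansive extension to the whole space.*

## 2. Main Results

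We describe the perturbations and the corrections by the following conditions.

$(P_1)$: The closed convex set $\Omega\subset B$ is unknown. A *call* at $x\in H$ returns $P_{\Omega'}x$, where $\Omega'$ is closed and convex and $d_H(\Omega',\Omega)\le\sigma$. The set $\Omega'$ may change from call to call.

$(P_2)$: A *correction rule* receives requests $x_n$ together with the values $p_n$ returned at those points, and answers

$$z_n=\Phi_n(x_1,p_1,\dots,x_n,p_n).$$

The mappings $\Phi_n$ are arbitrary and may depend on $\sigma$.

The *backward error* is the infimum of $d_H(\widetilde\Omega,\Omega)$ over all closed convex sets $\widetilde\Omega$ with $P_{\widetilde\Omega}x_n=z_n$ for every $n$. It is $+\infty$ if there is no such set.

**Theorem 2.1.** *There are absolute constants $c,C>0$ with the following property. Let $\dim H\ge5$ and $0<\sigma<c$. For every correction rule there exist a polytope $\Omega\subset B$, a translate $\Omega_1$ of $\Omega$ with $d_H(\Omega_1,\Omega)\le\sigma$, and points $x_1,\dots,x_N\in B$ with $N\le C\log(1/\sigma)$, such that the data*

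$$p_1=P_{\Omega_1}x_1,\qquad p_n=P_\Omega x_n\quad(2\le n\le N)$$

*lead to a backward error of at least $c$.*

*Proof.* By a dilation, it suffices to work in a ball whose radius is an absolute constant. Put

$$\varepsilon=\frac1{30},\qquad A=\frac9\varepsilon,\qquad R=\frac{A+2}{\varepsilon},\qquad \tau=\frac1{50\ell^3},\qquad c_0=\frac{\tau}{22\ell^2},$$

where $\ell$ is a sufficiently large absolute integer. Constants in $O(\cdot)$ do not depend on $\ell$.

We say that the rule *fails* at step $n$ if $\|z_n-p_n\|>c_0$, or if $\langle x_i-z_i,z_j-z_i\rangle>0$ for some $i,j\le n$. We shall force a failure, and we stop at the first one.

*Step 1. Encoding the data.* Fix a unit vector $\nu$ and put $F=\nu^\perp$, so that $\dim F\ge4$. Consider triples $(a,b,\varphi)\in F\times F\times\mathbb R$. We call $a$ the *point*, $b$ the *slope*, and $y\mapsto\varphi+\langle b,y-a\rangle$ the *cut* of the triple. A finite family of triples is *convex* if

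$$\varphi_j\ge\varphi_i+\langle b_i,a_j-a_i\rangle\quad\text{for all }i,j. \tag{2.1}$$

This property is preserved by the *exchange* $(a,b,\varphi)\mapsto(b,a,\langle a,b\rangle-\varphi)$.

To *present* a triple with parameter $\lambda\in\{\tau,1,1/\tau\}$ means to give the rule the pair

$$p=a+\varphi\nu,\qquad x=p+\lambda(b-\nu).$$

By (1.1) and (2.1), if the triple belongs to a convex family, then $p$ is the projection of $x$ onto $\operatorname{conv}\{a_j+\varphi_j\nu\}$.

Suppose that the answer $z$ is not a failure. Write

$$z=\tilde a+\tilde\varphi\nu,\qquad x-z=\tilde\lambda(\tilde b-\nu),\qquad \tilde a,\tilde b\in F.$$

Here $\tilde\lambda=\lambda+\tilde\varphi-\varphi$, so $|\tilde\lambda-\lambda|\le c_0$ and $\tilde\lambda\ge\tau/2$. We call $(\tilde a,\tilde b)$ the *reply*. With $\xi=\tilde a-a$ and $\zeta=\tilde b-b$, we have

$$\xi+\tilde\lambda\zeta=(\lambda-\tilde\lambda)b. \tag{2.2}$$

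Divide $\langle x_i-z_i,z_j-z_i\rangle\le0$ by $\tilde\lambda_i$ and add the same inequality with $i$ and $j$ interchanged. This shows that the replies are monotone:

$$\langle\tilde a_i-\tilde a_j,\tilde b_i-\tilde b_j\rangle\ge0. \tag{2.3}$$

Suppose that $a,b,\tilde a,\tilde b$ have norm at most $10\ell^2\beta$. By (2.2), the choices $\lambda=\tau$, $1/\tau$, $1$ give, respectively,

$$\|\xi\|\le\beta/\ell,\qquad\|\zeta\|\le\beta/\ell,\qquad\|\xi+\zeta\|\le\beta/\ell. \tag{2.4}$$

This list of three alternatives is symmetric in points and slopes.

*Step 2. Configurations.* The *excess* of a reply over a family is

$$\max\big\{d(\tilde a,\operatorname{conv}\{a_i\}),\ d(\tilde b,\operatorname{conv}\{b_i\})\big\}.$$

A *configuration of level* $\beta>0$ consists of a convex family and a reply already given, such that:

1. the reply has excess $\beta$ over the family;
2. one of the sets $\{a_i\}$, $\{b_i\}$ lies in $R\beta B$, and the other lies in $A\ell\beta B$ and within distance $R\beta$ of a line $G$ through $0$.

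We begin by presenting $(0,0,0)$ with $\lambda=1$. Choose $a_1\in F$ with $\|a_1\|=\sigma$ and $\|\tilde a-a_1\|\ge\sigma$. (If the rule has already failed, any $a_1$ of norm $\sigma$ will do.) The family consisting only of $(a_1,0,0)$, together with this reply, is a configuration whose level lies in $[\sigma,1]$.

Every triple presented later is added to the family. Since $(a_1,0,0)$ stays in it, (2.1) gives

$$0\le\varphi_j\le\langle b_j,a_j-a_1\rangle. \tag{2.5}$$

*Step 3. Amplification.* We claim that, from a configuration of level $\beta$, at most $\ell^2+2$ presentations produce a failure or a configuration of level at least $\varepsilon\ell\beta$.

We first change coordinates in the triples and the replies. Divide points and slopes by $\beta$, and values by $\beta^2$. After an exchange, if necessary, the given reply $(\tilde a_0,\tilde b_0)$ satisfies $d(\tilde b_0,\operatorname{conv}\{b_i\})=1$. Let $\hat b$ be the nearest point of this hull. Subtract $\hat b$ from all slopes and $\langle\hat b,a\rangle$ from all values. These changes preserve (2.1), (2.3) and the alternatives (2.4), which now hold with $\beta=1$.

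We now have $\tilde b_0=u$ for a unit vector $u$. By condition 2 and (2.5), the triples of the given family, which we call *old*, satisfy

$$\langle u,b_i\rangle\le0,\qquad \|a_i\|,\ \|b_i\|,\ \|a_i\|\|b_j\|,\ |\varphi_i|=O(\ell). \tag{2.6}$$

Also $\|\tilde a_0\|=O(\ell)$. Choose orthonormal vectors $t,f\in F$ orthogonal to $u$ and to $G$. The components of all old points and slopes along $t$ and $f$ are $O(1)$.

The new triples are given in (a), (b) and (c) below. Their formulas show that, once the subtraction of $\hat b$ is undone, the following bounds hold for old and new triples alike. All slopes have norm at most $(A+2)\ell$. All points have norm at most $9\ell^2$ and lie within $(A+2)\ell$ of $\mathbb Ru$. By the choice of $A$ and $R$, a reply of excess at least $\varepsilon\ell$ over the current family therefore yields the required configuration.

Assume, for a contradiction, that there is no failure and that every reply has excess less than $\varepsilon\ell$. Then (2.4) applies at every presentation.

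Put $a'=8\ell^2u$. The triples

$$(a',\theta u,4\ell^2),\qquad1\le\theta\le\ell,$$

can all be added to the family. Indeed, by (2.6), the old cuts are at most $O(\ell)$ at $a'$, and the new cuts are at most $-4\ell^2+O(\ell)$ at the old points.

(a) Present $(a',u,4\ell^2)$ so that $\|\xi\|\le1/\ell$. The reply $(\tilde a',\tilde b')$ satisfies

$$\|\tilde a'-a'\|\le1/\ell,\qquad\langle u,\tilde b'\rangle\le1+\varepsilon\ell.$$

(b) Put $J=\ell^2-\ell$ and $\theta_j=1+j/\ell$. For $j=1,\dots,J$, present $(a',\theta_ju,4\ell^2)$ so that $\|\zeta\|\le1/\ell$. The replies $(\tilde a_j,\tilde b_j)$ satisfy $\|\tilde b_j-\theta_ju\|\le1/\ell$. This also holds for $j=0$.

The components of $\tilde a',\tilde b',\tilde a_J,\tilde b_J$ orthogonal to $u$ are $O(\ell)$, and $\langle u,\tilde b_J-\tilde b'\rangle\ge\ell/2$. Thus (2.3) gives

$$\langle u,\tilde a_J\rangle\ge8\ell^2-O(\ell).$$

On the other hand, $\langle u,\tilde a_0\rangle=O(\ell)$. Hence, for some $j\in\{1,\dots,J\}$ and $w\in[0,1]$, the pair

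$$(\bar a,\bar b)=(1-w)(\tilde a_{j-1},\tilde b_{j-1})+w(\tilde a_j,\tilde b_j)$$

satisfies $\langle u,\bar a\rangle=4\ell^2$. Moreover $\|\bar b-\vartheta u\|\le1/\ell$ for some $\vartheta\in[1,\ell]$. Averaging two instances of (2.3), we see that every later reply satisfies

$$\langle\tilde a-\bar a,\tilde b-\bar b\rangle\ge-w(1-w)\langle\tilde a_j-\tilde a_{j-1},\tilde b_j-\tilde b_{j-1}\rangle\ge-O(\ell). \tag{2.12}$$

The last estimate holds because the two factors have norms $O(\ell^2)$ and $O(1/\ell)$. So the rule has in effect committed itself at $\bar a$, where the data have not yet determined the set.

(c) Choose $\hat a$ in the convex hull of the current points with $\|\hat a-\bar a\|\le\varepsilon\ell$. Then $\hat a=\kappa a'+(1-\kappa)a^\circ$, where $0\le\kappa\le1$ and $a^\circ$ is a convex combination of old points. Also $\langle u,\hat a\rangle=4\ell^2+O(\ell)$. Put

$$a^*=\hat a+\ell(t+f),\qquad b^*=\tfrac12u-\ell t,\qquad\varphi^*=\tfrac12\ell^2.$$

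We check that this triple can be added. By (2.6) and the choice of $t$ and $f$, the old cuts are at most $O(\ell)$ at $a^*$. The cuts from (a) and (b) take at $a^*$ the values

$$4\ell^2+\theta\big(-4\ell^2+O(\ell)\big)\le O(\ell).$$

Since $\langle b^*,a^*\rangle=\ell^2+O(\ell)$, the new cut is

$$y\mapsto\langle b^*,y\rangle-\tfrac12\ell^2+O(\ell).$$

It equals $-\frac12\ell^2+O(\ell)$ at the old points and $\frac72\ell^2+O(\ell)$ at $a'$. Thus (2.1) holds.

Present this triple so that $\|\xi+\zeta\|\le1/\ell$, and let $(\tilde a,\tilde b)$ be the reply. Put $X=\tilde a-\bar a$ and $Y=\tilde b-\bar b$. Then

$$X+Y=\ell f+(\tfrac12-\vartheta)u+(\hat a-\bar a)+O(1). \tag{2.13}$$

Since $\|X-Y\|^2=\|X+Y\|^2-4\langle X,Y\rangle$, it follows from (2.12) and (2.13) that

$$\|X-Y\|\le(\sqrt2+\varepsilon)\ell+O(1). \tag{2.14}$$

On the other hand, every slope $b$ of the family has $\langle b,f\rangle=O(1)$, and every point $a$, including $a^*$, has $\langle a,t-f\rangle=O(1)$. The bound on the excess therefore gives

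$$|\langle Y,f\rangle|\le\varepsilon\ell+O(1),\qquad|\langle X,t-f\rangle|\le3\varepsilon\ell+O(1).$$

Together with (2.13), these yield first $\langle X,f\rangle\ge(1-2\varepsilon)\ell-O(1)$ and then $\langle X,t\rangle\ge(1-5\varepsilon)\ell-O(1)$. Consequently

$$\langle X-Y,t\rangle=2\langle X,t\rangle-\langle X+Y,t\rangle\ge(2-11\varepsilon)\ell-O(1).$$

As $2-11\varepsilon>\sqrt2+\varepsilon$, this contradicts (2.14) for large $\ell$. The claim is proved.

*Step 4. Conclusion.* We return to the original coordinates. If the level is at most $1$, all points and slopes presented in Step 3 have norm at most $10\ell^2$. A reply that is not a failure then satisfies $\|\xi\|\le c_0$ and, by (2.2),

$$\|\zeta\|\le 2c_0(1+10\ell^2)/\tau\le1.$$

So the level never exceeds $1$. It starts at $\sigma$ or more, and each application of Step 3 at least doubles it. Hence the rule fails at some step $N=O_\ell(\log(1/\sigma))$.

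Let $\Omega=\operatorname{conv}\{a_j+\varphi_j\nu\}$, taken over the final family, and let $\Omega_1=\Omega-a_1$. By Step 1, $p_n=P_\Omega x_n$ for $n\ge2$. By (2.5), $P_{\Omega_1}x_1=P_{\Omega_1}(-\nu)=0=p_1$. Also by (2.5), these sets and all the requests lie in $DB$ for an absolute constant $D$.

Suppose that $P_{\widetilde\Omega}x_n=z_n$ for all $n\le N$. By (1.1), the failure must be of the form $\|z_N-p_N\|>c_0$. Lemma 1.1 then gives

$$c_0^2\le h(4D+h),\qquad\text{where }h=d_H(\widetilde\Omega,\Omega)+\sigma.$$

Thus $h$ is bounded below by a positive absolute constant. For small $\sigma$, so is $d_H(\widetilde\Omega,\Omega)$. This completes the proof. □

Next we allow the correction to make calls of its own.

**Theorem 2.2.** *Let $H$ be any real Hilbert space, let $0<\sigma\le1/3$ and $k\ge1$, and assume $(P_1)$. There is a deterministic procedure, depending on $\sigma$ and $k$, which answers each request $x_n\in H$ by a point $z_n$ after at most $k$ calls and has the following property. For every finite or infinite sequence of requests, chosen adaptively or not, there is a closed convex set $\widetilde\Omega$ such that*

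$$\Omega\subset\widetilde\Omega\subset B,\qquad d_H(\widetilde\Omega,\Omega)\le3\sigma+\frac3{\sqrt k},\qquad P_{\widetilde\Omega}x_n=z_n\ \text{ for all }n.$$

*Proof.* Put $\delta=3\sigma+3/\sqrt k$. Before step $n$, let

$$Z=\operatorname{conv}\{z_i:i<n\},\qquad O=\{y\in B:\langle x_i-z_i,y-z_i\rangle\le0\text{ for all }i<n\}.$$

Both sets are known to the procedure. We maintain the properties

$$\Omega\cup Z\subset O,\qquad Z\subset\Omega+\delta B. \tag{2.15}$$

They hold for $n=1$, when $Z$ is empty.

Put $w_0=0$. For $j=1,\dots,k$, let $v_j=w_{j-1}/\|w_{j-1}\|$, or a fixed unit vector if $w_{j-1}=0$. Make a call at $(1+1/\sigma)v_j$, and let $q_j$ be the returned point plus $2\sigma v_j$. Then $d(q_j,\Omega)\le3\sigma$. By Lemma 1.2,

$$\Omega\subset O_j:=\{y\in O:\langle v_j,y-q_j\rangle\le0\}.$$

The set $K_j=\operatorname{conv}(Z\cup O_j)$ is weakly compact, and $\Omega\cup Z\subset K_j\subset O$. Write

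$$y_j:=P_{K_j}x_n=(1-\mu_j)s_j+\mu_jo_j,\qquad s_j\in Z,\quad o_j\in O_j,\quad0\le\mu_j\le1.$$

For $n=1$, take $\mu_j=1$ and omit $s_j$. If $\mu_j=0$, answer $z_n=y_j$ and stop. Otherwise put $w_j=w_{j-1}+o_j-q_j$ and continue. If all $k$ rounds are completed, answer

$$z_n=\frac{\sum_j\mu_j^{-1}y_j}{\sum_j\mu_j^{-1}}.$$

In both cases $z_n\in O$. Fix $y\in\Omega\cup Z$. The set $\{z:\langle x_n-z,y-z\rangle\le0\}$ is a ball, and by (1.1) it contains every $y_j$. Hence it contains $z_n$. This proves the first part of (2.15) at step $n+1$.

If the procedure stopped early, then $z_n\in Z$. Otherwise, by the choice of the weights, $z_n$ lies in the convex hull of $Z$ and the single point $\bar o=k^{-1}\sum_jo_j$. We have $\langle w_{j-1},o_j-q_j\rangle\le0$ and $\|o_j-q_j\|\le3$, so $\|w_k\|^2\le9k$. Therefore

$$d(\bar o,\Omega)\le d\Big(\frac1k\sum_jq_j,\Omega\Big)+\frac{\|w_k\|}k\le\delta.$$

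Since $\Omega+\delta B$ is convex, the second part of (2.15) is also preserved.

Finally, put $\widetilde\Omega=\overline{\operatorname{conv}}(\Omega\cup\{z_1,z_2,\dots\})$. By (2.15), it is contained in $\Omega+\delta B$ and in every set $O$. Hence (1.1) gives $P_{\widetilde\Omega}x_n=z_n$ for all $n$. □

No number of calls can give a worst-case backward error below $\sigma$. Indeed, if all calls return $0$, then $\Omega$ may be either $\{\sigma e\}$ or $\{-\sigma e\}$, where $\|e\|=1$.

We now turn to perturbations of a nonexpansive mapping.

**Theorem 2.3.** *There is an absolute constant $c>0$ with the following property. Let $H$ be infinite-dimensional and $0<\sigma<c$. For every correction rule there are a nonexpansive mapping $S:B\to B$ and finitely many points $x_n,p_n\in B$ with $\|p_n-Sx_n\|\le\sigma$, such that every nonexpansive mapping $\widetilde S:B\to H$ with $\widetilde Sx_n=z_n$ for all $n$ satisfies*

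$$\sup_{x\in B}\|\widetilde Sx-Sx\|\ge\frac c{\log^2(1/\sigma)}.$$

*Proof.* Put

$$m=\lceil\log_2(1/\sigma)\rceil,\quad M=2^{m+1},\quad D=3M\sqrt m,\quad\eta=\frac1{64m},\quad\gamma^2=\frac\eta{64}.$$

Since $1/D\le\sigma$, we may work, after a dilation, in $DB$ with errors at most $1$.

Let $L$ range over the $m$ numbers $4,8,\dots,M$. Choose disjoint sets $I_L$ of $4M^2/L$ vectors each, and a vector $e_0$, which together form an orthonormal system. Independently for each $L$, choose a uniformly random bijection $e\mapsto s_e$ from $I_L$ onto $\{-L,\dots,4M^2/L-L-1\}$. For $k\in\mathbb Z$, put

$$\theta_L(k)=\frac{\min\{L,(L-k)_+\}}{\sqrt L},\qquad\rho_L(k)=\frac{(\min\{k,L/2-k\})_+}{\sqrt L}.$$

For $t=0,\dots,M$ and signs $\omega=(\omega_e)$, define

$$x(t,\omega)=\sum_L\sum_{e\in I_L}\omega_e(\theta_L+\eta\rho_L)(t-s_e)\,e,$$

$$p(t,\omega)=\gamma te_0+\sum_L\sum_{e\in I_L}\omega_e\theta_L(t-s_e)\,e.$$

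These points lie in $DB$. We give the rule all the distinct pairs $(x(t,\omega),p(t,\omega))$, in order of increasing $t$ and, for fixed $t$, in lexicographic order of their coordinates.

First we show that the data are admissible. Consider two pairs whose times differ by $h\ge0$, and let $\Delta x$, $\Delta p$ be their differences. For nonnegative numbers, $(\theta+\theta')(\rho+\rho')\ge(\theta-\theta')(\rho-\rho')$. Hence, whatever the signs,

$$\|\Delta x\|^2-\|\Delta p\|^2+\gamma^2h^2\ge2\eta\sum_Lg_L(h),$$

where

$$\begin{aligned}g_L(h)&=\sum_k\rho_L(k)\big(2\theta_L(k)-\theta_L(k-h)-\theta_L(k+h)\big)\\&=\frac1{\sqrt L}\sum_{0<k<L/2}\rho_L(k)\big(\min\{h,L-k\}-\min\{h,k\}\big).\end{aligned}$$

Thus $g_L(h)\ge0$, and $g_L(h)=L^2/32$ if $h\ge L$. For $h\ge4$, choosing $L\le h<2L$ gives $\|\Delta p\|\le\|\Delta x\|$. For $h\le3$, we have $\|\Delta p\|^2\le\|\Delta x\|^2+2$.

Let $(f_n)$ be an orthonormal sequence in $\ell_2$. By these estimates, the mapping $(x_n,f_n)\mapsto p_n$ is nonexpansive on a subset of $H\oplus\ell_2$. Extend it by Lemma 1.3, restrict it to $H\oplus\{0\}$, and project its values onto $DB$. This gives a nonexpansive $S$ with $\|p_n-Sx_n\|\le1$.

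Suppose now that, for every choice of the bijections, the answers satisfy

$$\|z_i-z_j\|\le\|x_i-x_j\|,\qquad\|z_n-p_n\|\le\delta.$$

Choose $\omega$ uniformly and independently of the bijections. Write $x_t=x(t,\omega)$ and $p_t=p(t,\omega)$, and let $p_t+r_t$ be the answer to this pair. Direct computation gives

$$\|x_{t+1}-x_t\|^2=m(1+\eta^2/2),\qquad\|p_{t+1}-p_t\|^2=m+\gamma^2.$$

Since the answers are nonexpansive,

$$2\langle p_{t+1}-p_t,r_{t+1}-r_t\rangle\le m\eta^2/2-\gamma^2=-2^{-13}/m. \tag{2.16}$$

Let $\mathcal F_t$ be generated by the variables $\min\{s_e,t\}$, together with the signs $\omega_e$ for those $e\in I_L$ with $s_e>t-L$. The data up to time $t$ and the pair $(x_t,p_t)$ are $\mathcal F_t$-measurable. Hence so is $r_t$. For $0<t<M$,

$$p_{t+1}-2p_t+p_{t-1}=\sum_LL^{-1/2}\big(\omega_{e'_L}e'_L-\omega_{e_L}e_L\big),$$

where $e'_L,e_L\in I_L$ are determined by $s_{e'_L}=t-L$ and $s_{e_L}=t$. Given $\mathcal F_t$, the sign $\omega_{e'_L}$ is uniform, and $e_L$ is uniform on a set of at least $2M^2/L$ orthonormal vectors. Therefore

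$$\big\|\mathbb E[p_{t+1}-2p_t+p_{t-1}\mid\mathcal F_t]\big\|\le\sqrt m/M.$$

Summation by parts now gives

$$\Big|\mathbb E\sum_{t=0}^{M-1}\langle p_{t+1}-p_t,r_{t+1}-r_t\rangle\Big|\le\delta\big(2\sqrt{m+1}+\sqrt m\big)\le4\delta\sqrt m.$$

Comparing this with (2.16), we obtain $\delta\ge2^{-16}Mm^{-3/2}>2^{-18}D/m^2$.

We undo the dilation. For some choice of the bijections, either no mapping $\widetilde S$ as in the statement exists, or $\|z_n-Sx_n\|\ge2^{-18}m^{-2}-\sigma$ for some $n$. This proves the theorem for small $\sigma$. □

Through the correspondence $T=(I-S)/(2\alpha)$, Theorem 2.3 also holds for $\alpha$-inverse-strongly monotone mappings on $B$, with both the data error and the backward error divided by $2\alpha$.

**Corollary 2.4.** *Assume $(P_1)$ with $0<\sigma\le1/3$, and let $T:H\to H$ be evaluated exactly. Consider any deterministic method that uses its constraint set only through projections. Answer its requests by the procedure of Theorem 2.2 with $k=\lceil9/\sigma^2\rceil$. Then its whole run is an exact run on a closed convex set $\widetilde\Omega$ with $\Omega\subset\widetilde\Omega\subset B$ and $d_H(\widetilde\Omega,\Omega)\le4\sigma$.*

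*In particular, suppose that the exact method converges strongly (weakly) to a point of $VI(K,T)$ for every closed convex set $K$ with $\Omega\subset K\subset B$. Then the corrected method converges strongly (weakly) to a point $\bar x$ such that*

$$d(\bar x,\Omega)\le4\sigma,\qquad\langle y-\bar x,T\bar x\rangle\ge0\quad\text{for all }y\in\Omega.$$

*Proof.* Take $\widetilde\Omega$ from Theorem 2.2. By induction, the corrected run and the exact run on $\widetilde\Omega$ make the same requests and receive the same answers. Their limit lies in $VI(\widetilde\Omega,T)$, and $\Omega\subset\widetilde\Omega$. □

For inverse-strongly monotone $T$, the corollary applies, for instance, to the anchored iteration of Iiduka and Takahashi [5] with $S=I$, under their conditions on the parameters. The perturbations need not tend to zero.

**Remark 2.5.** Theorems 2.1 and 2.3 concern rules of the form $(P_2)$. They do not cover procedures that choose where to make their calls, and we have not determined the least number of such calls needed in Theorem 2.2. That theorem counts calls only: its procedure also projects onto known convex sets whose description grows with $n$. Dimensions two to four in Theorem 2.1 are left open, and we do not claim that the exponent in Theorem 2.3 is optimal.
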